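# How Much of a Graph Must Folklore Weisfeiler-Lehman See? The Threshold for Flat Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,t)$-FWL test of Feng et al. stores colors of $k$-tuples and updates them by aggregating over $t$-tuples. Its theory uses nested multisets, whereas the network derived from it uses one flat sum. We ask how large $t$ must be for the flat test to distinguish all graphs on $n$ nodes. The known bound is $t=n-k$, where a single message can contain the whole graph. Flat pooling only counts induced substructures, so improving this bound is a graph reconstruction problem, and Nýdl showed that plain subgraph counts can require $n-o(n)$ nodes. We prove that the answer changes between $k=1$ and $k=2$. With node colors, $t=n-o(n)$ is still necessary. With pair colors, **$t=(1-c)n$ suffices for every graph**, for an absolute constant $c>0$, and the stable colors are exactly the orbits on pairs. For $k=2$, $t\ge n/4-4$ is necessary. As a consequence, every coherent configuration on $n$ points that satisfies the $q$-vertex condition for some $q\ge(1-c)n+2$ is Schurian.

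## 1 Introduction

The expressive power of graph neural networks (GNNs) is commonly measured against the Weisfeiler-Lehman (WL) tests and their folklore (FWL) variants [2, 3, 4]. Feng et al. [1] separated two parameters that these tests tie together. Their $(k,t)$-FWL stores a color for each $k$-tuple and lets each message inspect $t$ further nodes. They showed that the test is complete on $n$-node graphs once $t\ge n-k$.

In the definition of $(k,t)$-FWL, messages are grouped into $t$ nested multisets. The implemented network, N$^2$-GNN, drops the nesting and adds all messages together. This changes what the test can do. A nested multiset can fix some nodes and then examine all the ways of extending them. A flat multiset only records how often each configuration occurs, and it forgets which configurations overlap. We therefore ask: **can flat pooling be complete when every message misses a constant fraction of the graph?**

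Without stored colors, this is the problem of reconstructing a graph from its induced subgraphs, and the answer is no. For every $\alpha<1$, Nýdl [5] constructed arbitrarily large non-isomorphic graphs with the same multiset of induced subgraphs on $\lfloor\alpha n\rfloor$ nodes. This leads to a second question: **how much memory is needed to overcome Nýdl's obstruction?**

We answer both. Storing node colors does not overcome the obstruction, however many iterations are run. Storing pair colors overcomes it on all graphs. The proof of the second statement rests on a structure theorem for stable pair colorings. Either many nodes can be recovered from nearby nodes, or many nodes lie in small pieces that are repeated many times, or a short tuple with few look-alikes identifies most nodes. In each case a linear number of nodes can be left out.

## 2 Preliminaries

**Notations.** We write $\{\!\{\cdot\}\!\}$ for a multiset and $[m]=\{1,\dots,m\}$. Logarithms have base 2. Graphs are finite, simple, undirected and node-colored, as in [1]. The node set of the graph under discussion is $V$. The isomorphism type $\mathrm{atp}(\mathbf v)$ of a tuple records the colors of its entries and the equalities and adjacencies among them.

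**Flat $(k,t)$-FWL.** Let $\mathbf v\in V^k$ and $\mathbf w\in V^t$. The neighborhood tuple $Q^F_{\mathbf w}(\mathbf v)$ of [1] lists, in a fixed order, all $k$-tuples obtained by replacing $m\ge0$ positions of $\mathbf v$ with a length-$m$ subsequence of $\mathbf w$. Set $\mathcal C^0(\mathbf v)=\mathrm{atp}(\mathbf v)$ and

$$
\mathcal C^{l}(\mathbf v)=\mathrm{HASH}\Big(\mathcal C^{l-1}(\mathbf v),\ \{\!\{\big(\mathrm{atp}(\mathbf v,\mathbf w),\,(\mathcal C^{l-1}(\mathbf u)\mid \mathbf u\in Q^F_{\mathbf w}(\mathbf v))\big)\mid \mathbf w\in V^t\}\!\}\Big),
$$

where HASH is injective. The element indexed by $\mathbf w$ is the *message* from $\mathbf w$ to $\mathbf v$. For $k\ge2$ the term $\mathrm{atp}(\mathbf v,\mathbf w)$ is redundant, and this is the update of [1] with an ordinary multiset in place of the nested one. We include the term so that $k=1$ also makes sense.

**Completeness threshold.** The test is run jointly on two graphs until the partition into colors is stable. It distinguishes the graphs if their color histograms differ. Let $t_k(n)$ be the least $t\ge1$ for which flat $(k,t)$-FWL distinguishes all non-isomorphic graphs on $n$ nodes. The proof of Proposition 3.1 in [1] does not use nesting, so $t_k(n)\le n-k$ for $n>k$.

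## 3 The completeness threshold of flat $(k,t)$-FWL

### 3.1 Node colors are not enough

Join two gadgets by $m$ long disjoint paths, where each gadget allows only even permutations of its $m$ terminals. There are two non-isomorphic ways to do this. Node colors cannot tell the paths apart, so a message detects the difference only if it contains nearly all path nodes.

**Theorem 3.1.** $t_1(n)\ge n-O(n\log\log n/\log n)$.

### 3.2 Pair colors are enough

Pair colors defeat this example, because they record which two terminals share a path. Our main theorem says that they defeat every example.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $G$ and $H$ be graphs on $n$ nodes and let $t\ge(1-c)n$. A pair in $G$ and a pair in $H$ have the same stable flat $(2,t)$-FWL color if and only if an isomorphism $G\to H$ maps one to the other. Consequently, $t_k(n)\le\lceil(1-c)n\rceil$ for all $k\ge2$.*

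Thus $n-t_k(n)=\Theta(n)$ holds exactly when $k\ge2$. The threshold itself remains linear, as the graphs of Cai, Fürer and Immerman [6] show.

**Proposition 3.3.** *For $n\ge24$, $t_2(n)\ge n/4-4$.*

The proof of Theorem 3.2 applies to arbitrary coherent configurations. Such a configuration satisfies the *$q$-vertex condition* [8, 9] if the color of a pair determines how many sets of at most $q$ points contain the pair and have a given isomorphism type over it. It is *Schurian* if its colors are the orbits of its automorphism group on pairs.

**Corollary 3.4.** *A coherent configuration on $n$ points that satisfies the $q$-vertex condition for some $q\ge(1-c)n+2$ is Schurian.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

## 4 Three ways to leave nodes out of a message

A *structure* is a finite set $V$ with a coloring $\chi$ of $V^2$. Isomorphisms of structures preserve $\chi$. The *pattern* of a tuple $\mathbf x$ is the matrix $\chi[\mathbf x]=(\chi(x_i,x_j))_{i,j}$.

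**Definition 4.1.** Let $t\ge1$. Two $n$-node structures $G,H$ form a *$t$-regular pair* if, across both structures, the color $\chi(u,v)$ determines

- **(R1)** $\chi(v,u)$, $\chi(u,u)$, and whether $u=v$;
- **(R2)** the multiset $\{\!\{\chi[u,v,\mathbf w]\mid\mathbf w\in V^j\}\!\}$, for each $j\le t$.

Stable flat $(2,t)$-FWL colorings form such a pair (Lemma A.1). From now on, fix a $t$-regular pair $G,H$ and *roots* $\mathbf a\in V(G)^2$ and $\mathbf b\in V(H)^2$ of the same color. Our goal is to show $(G,\mathbf a)\cong(H,\mathbf b)$. Define

$$
\nu(u,v)=|\{w:\chi(u,w)=\chi(u,v)\}|,\qquad D(u,v)=\{w:\chi(w,u)\ne\chi(w,v)\},\qquad d(u,v)=|D(u,v)|.
$$

The nodes of $D(u,v)$ *separate* $u$ and $v$. The function $d$ is a metric, and we write $B_r(u)=\{v:d(u,v)\le r\}$. Put $L=2^{60}$. A *scale* is a power of two $r\ge L$.

**Thin nodes.** A node $u$ is *thin* if $\nu(y,u)\le L^5$ for some $y\ne u$. Let $T$ be the set of thin nodes of $G$. If a message contains $y$ and all other nodes that look like $u$ from $y$, then $u$ can be recovered by subtraction.

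**Proposition 4.2.** *If $t\ge n-|T|/(2L^5+1)$, then $(G,\mathbf a)\cong(H,\mathbf b)$.*

**Repeated pieces.** For a scale $r$, a node $u$ is *$r$-crowded* if $|B_r(u)|>r^5$. Its *$r$-petal* is then

$$P_r(u)=\{w:\nu(w,u)\le2r\}.$$

An $r$-petal is *closed* if all its nodes are $r$-crowded. For example, in a disjoint union of very many copies of a small connected graph, the copies are closed petals. Let $W$ be the union of all closed petals of $G$, over all scales. We show that closed petals come in large families, and that a message needs only a few members of each family.

**Proposition 4.3.** *If $t\ge n-|W|/2$, then $(G,\mathbf a)\cong(H,\mathbf b)$.*

**All other nodes.** Almost all nodes outside $T\cup W$ are identified by their colors to a short random tuple. Flat pooling cannot single out this tuple from others with the same pattern. However, an entropy bound shows that there are few such tuples, and inclusion-exclusion then separates their contributions.

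**Proposition 4.4.** *If $n>L$ and $t\ge3|T\cup W|+n/8$, then $(G,\mathbf a)\cong(H,\mathbf b)$.*

For large $n$, one of the three propositions always saves a linear number of nodes.

## 5 Related works

**Generalized FWL tests.** Zhou and Zhang [10] study a family of tests that includes both flat and nested aggregation, and describe their power by homomorphism counts and pebble games. We are not aware of any earlier bound of the form $(1-\Omega(1))n$ on the flat threshold for a fixed $k$.

**Bounds for adaptive tests.** Quantifier depth $(n+3)/2$ suffices to distinguish any two non-isomorphic graphs of order $n$ [11]. The WL dimension is at most $n/4+o(n)$ by Kiefer and Neuen [12], and at most $0.15n+o(n)$ by Schneider and Schweitzer [13]. These arguments fix many nodes and then continue to reason relative to them, which flat pooling with fixed $k$ does not allow. Proposition 3.3 shows that the bound of [13] is false for $t_2(n)$.

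**Reconstruction from small subgraphs.** See [14] for a survey, and [17] for GNNs based on reconstruction. Linearly many nodes can be deleted when recognizing connectedness or reconstructing trees [15]. Strongly regular graphs with at least six nodes are reconstructible after two deletions [16]. Theorem 3.1 extends Nýdl's obstruction [5] to iterated node colors. Theorem 3.2 removes it for all graphs by supplying pair colors.

**Proof techniques.** The halving argument of Lemma A.2 is a standard relative of Müller's counting method for edge reconstruction [18]. The first step of Lemma A.3 is an Occam argument [19]. Separating nodes by random samples goes back to Babai [20]. Lemma B.1 is modeled on Deza's theorem that large equidistant codes are sunflowers [21]. The rule behind Proposition 4.2 is a colored form of zero forcing [22].

## 6 Limitations, future works, and conclusions

**Limitations:** Our proof gives $c=2^{-305}$. We have not optimized this value, and the result has no direct bearing on practical running times. It concerns global aggregation run until stability, so it does not cover the local neighborhoods of N$^2$-GNN. It also does not imply the classical reconstruction conjecture, in which subgraphs carry no pair colors.

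**Future works:** We know of no graphs that require $t$ larger than $n/4$ asymptotically when $k=2$. Is $t_2(n)=(1/4+o(1))n$? It is also open whether ordinary 2-FWL followed by one flat pooling step suffices in Theorem 3.2.

**Conclusions:** Flat pooling can be complete while every message misses a constant fraction of the graph. This happens exactly when the test stores colors of tuples of length at least two.

# Appendix

## A Additional preliminaries

### A.1 Stable colorings and invariants

**Lemma A.1.** *For $k\ge2$, the round-$l$ color of $\mathbf v$ in flat $(k,t)$-FWL determines the round-$l$ flat $(2,t)$-FWL colors of all pairs $(v_i,v_j)$. The stable flat $(2,t)$-FWL colorings of two $n$-node graphs form a $t$-regular pair.*

*Proof.* We use induction on $l$, the case $l=0$ being clear. Any two entries of $(\mathbf v,\mathbf w)$ occur together in a member of $Q^F_{\mathbf w}(\mathbf v)$ at a fixed position. So the message from $\mathbf w$ to $\mathbf v$ determines all round-$(l-1)$ pair colors within $(\mathbf v,\mathbf w)$. It therefore determines the message from $\mathbf w$ to $(v_i,v_j)$, which proves the first statement.

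For $k=2$ this gives (R1). At stability each message determines $\chi[u,v,\mathbf w]$, which gives (R2) for $j=t$. For smaller $j$, discard entries of $\mathbf w$ and divide multiplicities by $n^{t-j}$. ∎

A *fiber* is a maximal set of nodes $u$ with the same color $\chi(u,u)$. A quantity attached to pairs is *invariant* if it depends only on the color of the pair, across $G$ and $H$. For single nodes, this means that it depends only on the fiber.

By (R2) with $j=1$, counting the nodes $w$ that satisfy a condition on invariants of $(u,w)$, $(w,v)$ and $(u,v)$ gives an invariant of $(u,v)$. We use this rule throughout. It shows that $\nu$, $d$, ball sizes and crowdedness are invariant. Applied to the roots, it shows that corresponding fibers of $G$ and $H$ have equal sizes. Nodes in different fibers are at distance $n$. Finally,

$$\nu(u,w)\le\nu(u,v)\,\nu(v,w),\tag{1}$$

because every $w'$ with $\chi(u,w')=\chi(u,w)$ is reached from $u$ by a two-step walk with colors $\chi(u,v),\chi(v,w)$.

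### A.2 Copies and halving

A tuple is *rooted* if it lies in $G$ and starts with $\mathbf a$, or lies in $H$ and starts with $\mathbf b$. Its *length* does not count the two root entries. Its *copies* are the rooted tuples, in either structure, with the same pattern. By (R2), a rooted tuple of length at most $t$ has equally many copies in $G$ and in $H$. In particular, $t\ge n$ implies $(G,\mathbf a)\cong(H,\mathbf b)$.

Let $\Omega$ be the set of copies of a rooted tuple of length $s$. A function on $\Omega$ has *order at most $j$* if it is a linear combination of functions

$$\mathbf x\mapsto|\{\mathbf w\in V^i:\chi[\mathbf x,\mathbf w]=\Pi\}|,\qquad i\le j.$$

A product of functions of orders at most $j$ and $j'$ has order at most $j+j'$, by concatenating the tuples $\mathbf w$. By (R2), a function of order at most $t-s$ has the same sum over the copies in $G$ as over those in $H$.

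**Lemma A.2.** *Let $\mu_1,\mu_2,\dots$ be finitely many maps on $\Omega$. Suppose that $\mu_i$ takes at most $M_i$ values, and that any two of these values are distinguished by a $\{0,1\}$-valued function of $\mu_i$ of order at most $j_i$. If $s+\sum_i j_i\log M_i\le t$, then some copy in $G$ and some copy in $H$ agree on every $\mu_i$.*

*Proof.* Start with $\Sigma=\Omega$ and treat the maps in turn. While $\mu_i$ takes at least two values on $\Sigma$, choose a function $f$ as in the hypothesis that distinguishes two of them. Multiply the indicator of $\Sigma$ by $f$ or by $1-f$, whichever retains fewer values of $\mu_i$. The set stays nonempty, and the number of values is at least halved.

At the end all $\mu_i$ are constant on $\Sigma$, and its indicator has order at most $t-s$. So $\Sigma$ has equally many members in $G$ and in $H$. ∎

### A.3 Tuples with few copies

The *trace* of a node $v$ on $\mathbf x$ is $(\chi(x_i,v))_i$. A *cell* of $\mathbf x$ is a maximal set of nodes with the same trace. A node is *resolved* if its cell is a singleton. By (R1), the entries of $\mathbf x$ are resolved.

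**Lemma A.3.** *Suppose a rooted tuple $\mathbf x$ in $G$ has length $s$, has at most $N$ copies in $G$, and leaves at most $z$ nodes unresolved. If*

$$t\ge s+3z+10\sqrt{n\log(2N)},$$

*then $(G,\mathbf a)\cong(H,\mathbf b)$.*

*Proof.* Put $h=\log(2N)$ and $p=\lceil\sqrt{nh}\rceil$. We may assume $h\le n$, since otherwise $t\ge n$. The tuple $\mathbf x$ has at most $2N$ copies in total. Define the *defect* of a tuple as $n$ minus its number of cells. The defect of $\mathbf x$ is at most $z$, and a tuple of defect $\delta$ leaves at most $2\delta$ nodes unresolved.

We extend the tuple in three steps, sometimes after passing to another copy. The *prefix* of an extended tuple is its initial part, which is a copy of $\mathbf x$.

*Step 1: exclude prefixes of large defect.* Let $\mathbf x'$ be a copy of $\mathbf x$ with defect greater than $z+p$. More than $p$ of the traces that occur on $\mathbf x$ do not occur on $\mathbf x'$. Choose $p$ independent uniform nodes of $G$. The probability that all their traces on $\mathbf x$ also occur on $\mathbf x'$ is at most $e^{-p^2/n}<1/(2N)$. By a union bound, we can append $p$ nodes so that every copy of the new tuple has a prefix of defect at most $z+p$.

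*Step 2: list the unresolved nodes.* Choose a copy of the current tuple whose prefix leaves the most nodes unresolved. Append a list $\mathbf z$ of these nodes, which has at most $2(z+p)$ entries. In any copy of the new tuple, the corresponding entries are distinct and each shares its trace on the prefix with another one. By maximality, they form exactly the set $Z$ of nodes left unresolved by that prefix.

*Step 3: record how $Z$ looks from outside.* In any copy, partition the positions of $\mathbf z$ according to their colors to the entries outside $Z$. This partition depends only on the pattern. If, in some copy, a node outside $Z$ separates two members of one class, append that node to that copy and repeat.

Each repetition increases the number of classes. The initial partition refines the cells of the prefix, so there are at most $z+p$ repetitions. Afterwards, in every copy, two nodes of $Z$ that agree on the entries outside $Z$ agree on all nodes outside $Z$.

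*Conclusion.* Each copy $\mathbf u$ of the final tuple resolves all nodes. Let $\mu(\mathbf u)$ be the set of all triples consisting of the trace of $v$ on $\mathbf u$, the trace of $w$ on $\mathbf u$, and $\chi(v,w)$, for $v,w\in V$. A given triple is realized by at most one pair $(v,w)$, so its membership indicator has order at most 2. If $\mu(\mathbf u)=\mu(\mathbf u')$, then matching equal traces gives an isomorphism that maps $\mathbf u$ to $\mathbf u'$.

We claim that $\mu(\mathbf u)$ depends only on the prefix. Let $\mathbf u,\mathbf u'$ have the same prefix, and let $\mathbf z,\mathbf z'$ be their listings of $Z$. Their entries outside $Z$ coincide, because the prefix resolves them. Consider the permutation that sends $\mathbf z$ to $\mathbf z'$ and fixes $V\setminus Z$. It preserves colors inside $Z$ because the patterns agree, and between $Z$ and $V\setminus Z$ by Step 3. So it is an automorphism taking $\mathbf u$ to $\mathbf u'$, which proves the claim.

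Thus $\mu$ takes at most $2N$ values. The final tuple has length at most $s+3z+4p$, and $4p+2h\le10\sqrt{nh}$. Lemma A.2 completes the proof. ∎

## B Detailed proofs for the upper bound

### B.1 Thin nodes

*Proof of Proposition 4.2.* For each $u\in T$ choose $y_u\ne u$ with $\nu(y_u,u)\le L^5$. Draw arcs from $u$ to $y_u$ and to every $x\ne u$ with $\chi(y_u,x)=\chi(y_u,u)$. Out-degrees are at most $L^5$. By Turán's theorem, some $R\subseteq T$ with $|R|\ge|T|/(2L^5+1)$ spans no arc.

The rooted tuple listing $V(G)\setminus R$ has a copy in $H$. This gives a color-preserving injection $\varphi:S\to V(H)$ with $\varphi(\mathbf a)=\mathbf b$, where $S\supseteq V(G)\setminus R$. We extend it one node at a time.

Let $u\notin S$ and $y=y_u$. Then $y\in S$, and $u$ is the only node outside $S$ with color $\chi(y,u)$ from $y$. By invariance, exactly one $u'\notin\varphi(S)$ satisfies $\chi(\varphi(y),u')=\chi(y,u)$.

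For $w\in S$, count the nodes with color $\chi(y,u)$ from $y$ and color $\chi(w,u)$ from $w$. The corresponding count for $\varphi(y),\varphi(w)$ is the same, and the contributions of $S$ and $\varphi(S)$ agree. Hence $\chi(\varphi(w),u')=\chi(w,u)$. So setting $\varphi(u)=u'$ preserves all colors. ∎

### B.2 The structure of petals

If $u$ is $r$-crowded, then $2r<n$. Hence $B_{2r}(u)$ lies in the fiber of $u$ and consists of $r$-crowded nodes. Also $u\in P_r(u)$.

**Lemma B.1.** *Let $u$ be $r$-crowded.*

1. *If $w\in P_r(u)$, then $\nu(u,w)\le2r$. If $w\notin P_r(u)$, then $\nu(w,u)>8r^3$.*
2. *If $d(u,v)\le2r$, then $D(u,v)\subseteq P_r(u)\cup P_r(v)$.*

*Proof.* Let $X=B_{2r}(u)$ and $m=|X|>r^5$.

*Almost all pairs in $X$ have one color.* For $x,y\in X$ we have $\chi(u,y)=\chi(x,y)=\chi(x,u)$, unless $y\in D(u,x)$ or $x\in D(u,y)$. There are at most $4rm$ exceptional pairs. Averaging over $x$ gives a color $\kappa$ such that $\chi(u,y)=\kappa$ for all but $4r$ nodes $y\in X$. Consequently, every $x\in X$ has $\chi(x,y)=\kappa$ for all but $6r$ nodes $y\in X$.

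Let $d_\kappa$ be the distance of a pair of color $\kappa$. The symmetric matrix $M=(d_\kappa-d(x,y))_{x,y\in X}$ has at most $6r$ nonzero entries per row, each of absolute value at most $4r$. Its operator norm is therefore at most $24r^2$.

*Every node sees each color rarely or almost always.* Put $X_{w,a}=\{x\in X:\chi(w,x)=a\}$. For $\alpha\in\mathbb R^X$ with coordinate sum zero,

$$
\sum_{w,a}\Big(\sum_{x\in X_{w,a}}\alpha_x\Big)^2=\sum_{x,y\in X}\alpha_x\alpha_y\,(n-d(x,y))=\alpha^{\top}M\alpha\le24r^2\|\alpha\|^2 .
$$

Fix $w,a$, let $q=|X_{w,a}|$, and let $\alpha$ be the indicator of $X_{w,a}$ minus the constant $q/m$. Both $\|\alpha\|^2$ and the sum of $\alpha$ over $X_{w,a}$ equal $q(m-q)/m$. So this number is at most $24r^2$, and

$$|X_{w,a}|\le48r^2\quad\text{or}\quad|X_{w,a}|\ge m-48r^2.\tag{2}$$

*The rare case defines the petal.* Let $Y(u)$ be the set of $w$ with $|X_{w,\chi(w,u)}|\le48r^2$. Define $Y(v)$ in the same way for every $v$ in the fiber of $u$. The relation $w\in Y(v)$ is invariant. Since $|D(u,v)|\le r$ for $v\in B_r(u)$, double counting gives the following fact.

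$(*)$ At most $2r$ nodes lie in $D(u,v)$ for at least half of all $v\in B_r(u)$.

Every node of $Y(u)$ has this property, so $|Y(u)|\le2r$. In particular, the relation $w\in Y(v)$ consists of at most $2r$ colors. A fixed $w$ sees each of these colors at most $48r^2$ times on $B_r(u)$, because $B_r(u)\subseteq B_{2r}(v)$ for $v\in B_r(u)$. So $w$ lies in $Y(v)$ for at most $96r^3$ nodes $v\in B_r(u)$.

Now let $w\in Y(u)$ and $\chi(w,x)=\chi(w,u)$. Then $Y(x)$ meets $Y(u)$, but it meets $Y(v)$ for at most $192r^4\le r^5/2$ nodes $v\in B_r(u)$. Since $|Y(x)\cap Y(v)|$ is an invariant of $(x,v)$, we have $x\in D(u,v)$ for all other $v\in B_r(u)$. By $(*)$, $\nu(w,u)\le2r$.

If $w\notin Y(u)$, then (2) gives $\nu(w,u)\ge m-48r^2>8r^3$. Hence $Y(u)=P_r(u)$. By invariance, each $w\in Y(u)$ has $\nu(u,w)\le|Y(u)|\le2r$. This proves part 1.

For part 2, the balls $B_{2r}(u)$ and $B_{2r}(v)$ agree outside $D(u,v)$, so they share more than $96r^2$ nodes. If $w\notin P_r(u)\cup P_r(v)$, then (2), applied to $u$ and to $v$, gives a shared node $x$ with $\chi(w,u)=\chi(w,x)=\chi(w,v)$. ∎

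**Lemma B.2.** *Let $r$ be a scale.*

1. *Any two $r$-petals are equal or disjoint, and each has at most $r/2$ nodes.*
2. *The balls $B_r(u)$ around $r$-crowded nodes are equal or disjoint.*
3. *An $r$-petal that meets a closed $r'$-petal with $r'\ge r$ is contained in it.*

*Proof.* Suppose $w\in P_r(u)\cap P_r(v)$. For $x\in P_r(u)$, inequality (1) and Lemma B.1 give

$$\nu(x,v)\le\nu(x,u)\,\nu(u,w)\,\nu(w,v)\le8r^3,$$

so $x\in P_r(v)$. By symmetry the petals are equal.

Next, pick $v\in B_r(u)\setminus P_r(u)$. The petals of $u$ and $v$ are disjoint and have equal size. Both lie in $D(u,v)$, since $\nu$ is invariant. This proves part 1. By Lemma B.1, $d(u,v)\le2r$ now implies $d(u,v)\le r$ for crowded $u$, which gives part 2.

For part 3, let $w\in P_r(u)$ lie in a closed $r'$-petal, which must be $P_{r'}(w)$. Every $x\in P_r(u)$ has $\nu(x,w)\le\nu(x,u)\nu(u,w)\le4r^2$. So $x\in P_{r'}(w)$ by Lemma B.1. ∎

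Lying in a common $r$-petal is an invariant relation. Hence the fiber of a node determines whether it lies in an $r$-petal, the size of that petal, and whether that petal is closed.

### B.3 Repeated pieces

*Proof of Proposition 4.3.* The following definitions apply in both structures, and we write $W$ for the union of closed petals in either one. For $u\in W$, let $r(u)$ be the largest scale at which $u$ lies in a closed petal. Call $P(u)=P_{r(u)}(u)$ the *block* of $u$ and $S(u)=B_{r(u)}(u)$ its *slot*.

The function $r(\cdot)$ is constant on fibers, and it is constant on blocks by Lemma B.2(3). So the blocks partition $W$, as do the slots. A node outside $W$ forms a slot by itself. Sharing a block and sharing a slot are invariant relations.

*Blocks and slots form grids.* Let $u,v$ share a slot of scale $r$, and let $S$ be any slot of that scale. Choose $y\in S\setminus D(u,v)$. Since $|S(y)\cap P(u)|$ is an invariant of $(y,u)$, we get $|S\cap P(u)|=|S\cap P(v)|$.

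It follows that the sets $\bigcup_{y\in P(u)}S(y)$ partition $W$. We call them *clusters*. A cluster of scale $r$ is a union of $m$ blocks of a common size $p$, and also a union of $\lambda$ slots. Each of its blocks meets each of its slots, so

$$\lambda\le p\le r,\qquad m\ge r^4.$$

Sharing a cluster is invariant as well.

*Colors between blocks depend only on slots.* By Lemma B.1(2), $\chi(x,y)=\chi(x,y')$ whenever $y,y'\in W$ share a slot and $x\notin P(y)\cup P(y')$. The same holds for the first argument. Suppose $S(x)=S(x')$ and $S(y)=S(y')$, and neither $(x,y)$ nor $(x',y')$ lies within a block. If both slots lie in $W$, choose $y''\in S(y)\setminus(P(x)\cup P(x'))$. Then

$$\chi(x,y)=\chi(x,y'')=\chi(x',y'')=\chi(x',y').\tag{3}$$

If one of the slots is a singleton, at most one such replacement gives the same conclusion.

*The rooted tuple.* Let $\mathbf x$ list $V(G)\setminus W$ and two blocks from each cluster, including all blocks that contain a root. By invariance, every copy of $\mathbf x$ lists the complement of $W$ and two blocks from each of a collection of distinct clusters. These clusters have the same sizes as those of $G$, so they exhaust $W$.

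In each copy, number the clusters and name each slot by the position of its first listed node. The pattern of $\mathbf x$ then determines all the colors in (3). The *type* of a block is its isomorphism class when each node is labeled by the name of its slot. For a copy $\mathbf x'$, let $\mu_i(\mathbf x')$ be the multiset of types of the blocks in the $i$-th cluster.

Suppose a copy in $G$ and a copy in $H$ agree on all $\mu_i$. Map the listed nodes to each other and match the remaining blocks by type. By (3), this is an isomorphism $(G,\mathbf a)\to(H,\mathbf b)$. It remains to check the hypotheses of Lemma A.2. Note that $t\ge n/2\ge2p$.

*Number of values.* By (R2), two clusters of size at most $t$ that meet corresponding fibers are isomorphic. Each structure has at most one cluster of size greater than $t$. So, over all copies, the $i$-th cluster has at most two isomorphism types. Its slots can be named in at most $\lambda!$ ways. Hence $\mu_i$ takes at most $2\lambda!$ values.

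*Distinguishing functions.* Let $u,v$ share a slot. The blocks $P(u)$ and $P(v)$ have the same type exactly when some isomorphism between them keeps every node in its slot. This can be read from the pattern of a tuple listing both blocks, so it is invariant by (R2). The number of such $v$ therefore depends only on the fiber of $u$, as does $|S(u)\cap P(u)|$.

Every block of the $i$-th cluster meets its first slot. So all types occurring in $\mu_i(\mathbf x')$ have the same multiplicity $m_i$, independently of $\mathbf x'$. The multiplicity of a given type is a function of order at most $p$: count the $p$-tuples that list a block of that type and divide by $p!$. Dividing by $m_i$ gives a $\{0,1\}$-valued function, and these functions distinguish the values of $\mu_i$.

*Total cost.* Each cluster contributes at most

$$2p+p\log(2\lambda!)\le p(3+r^2)\le pm/2$$

to the bound in Lemma A.2, which is half its size. The total is at most $n-|W|/2\le t$. ∎

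### B.4 All other nodes

Summing over all scales, put

$$\varepsilon=\sum_r18\,r^{-1/2}\log r,\qquad\beta=\sum_r r^5e^{-\sqrt r/4}.$$

Since $L=2^{60}$, both are less than $10^{-5}$. In this subsection we work in $G$ and assume $n>L$.

A node is *$r$-active* if it lies in no closed petal of scale at least $r$. By Lemma B.2(3), an $r$-petal that contains an $r$-active node consists of $r$-active nodes. Such a petal is not closed, so it contains a node that is not $r$-crowded. An $r$-petal is *big* if it has at least $r/8$ nodes. Let $E_r$ be the set of $r$-active nodes that either are not $r$-crowded or lie in a big $r$-petal. This set is a union of fibers.

We build a random tuple $\mathbf x$ in stages, one for each scale $r<2n$, in decreasing order. Stage $r$ appends two lists.

- **(a)** One node that is not $r$-crowded from each big $r$-petal of $r$-active nodes. The list is uniform over all choices and orders.
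- **(b)** A list of $\lceil n/\sqrt r\rceil$ independent uniform nodes of $E_r$, omitted if $E_r$ is empty.

All lists are independent. Stage $r$ has at most $8n/r+\lceil n/\sqrt r\rceil\le3n/\sqrt r$ entries, so $\mathbf x$ has at most $\varepsilon n$ entries.

**Lemma B.3.** *Let $x$ be $r$-active and $r/2<d(x,v)\le r$. Then list (b) of stage $r$ fails to separate $x$ and $v$ with probability at most $e^{-\sqrt r/4}$.*

*Proof.* It suffices to show that $|D(x,v)\cap E_r|\ge r/4$. Let $w\in D(x,v)\setminus E_r$. Either $w$ lies in a closed $r'$-petal with $r'\ge r$, or $w$ is $r$-crowded and its petal is not big. In the second case put $r'=r$.

We claim that $P_{r'}(w)$ contains $x$ or $v$. Suppose it does not. By Lemma B.2(1), all but at most $r'$ nodes $w'\in B_{r'}(w)$ have a petal containing neither $x$ nor $v$. For these nodes Lemma B.1(2) gives $x,v\notin D(w,w')$, so $w'\in D(x,v)$. Then $d(x,v)\ge(r')^5-r'>r$, a contradiction.

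Since $d(x,v)\le r'<n$, the node $v$ lies in the fiber of $x$ and is $r$-active. This excludes the first case. So $w$ lies in an $r$-petal that contains $x$ or $v$ and is not big. There are fewer than $r/4$ such nodes, while $|D(x,v)|>r/2$. ∎

**Lemma B.4.** *Let $x$ be $r$-active and not $r$-crowded. The expected number of nodes outside $B_r(x)$ that the stages of scale greater than $r$ fail to separate from $x$ is at most $\beta$.*

*Proof.* Let $r^*$ be the least scale greater than $r$ at which $x$ is crowded, or $\infty$ if there is none. For $r<r'<r^*$, at most $(r')^5$ nodes $v$ satisfy $r'/2<d(x,v)\le r'$. By Lemma B.3, they contribute at most $(r')^5e^{-\sqrt{r'}/4}$.

Suppose $r^*$ is finite. Since $x$ is not $(r^*/2)$-crowded, some $v$ has $r^*/2<d(x,v)\le r^*$. Lemma B.1(2) gives $|P_{r^*}(x)|>r^*/4$, so this petal is big. List (a) of stage $r^*$ therefore contains a node $y$ with $\nu(y,x)\le2r^*$.

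Condition on $y$. It separates $x$ from all but at most $2r^*$ nodes. By Lemma B.3, each of these at distance greater than $r^*/2$ survives the lists (b) with probability at most $e^{-\sqrt{r^*}/4}$. All contributions together are at most $\beta$. ∎

*Proof of Proposition 4.4.* The possible outcomes of $\mathbf x$ are specified by the fibers allowed at each position and by the requirement that certain entries lie in different petals. These conditions depend only on the pattern. So $\mathbf x$ is uniform on a union of pattern classes.

Let $N(\mathbf x)$ be the number of tuples in $G$ with the pattern of $\mathbf x$. Let $K_i$ be the size of the cell of $(x_1,\dots,x_{i-1})$ that contains $x_i$. The chain rule for Shannon entropy $\mathbb H$ and Jensen's inequality give

$$
\mathbb E\log N(\mathbf x)=\mathbb H(\mathbf x\mid\chi[\mathbf x])=\sum_i\mathbb H(x_i\mid x_1,\dots,x_{i-1},\chi[\mathbf x])\le\sum_i\mathbb E\log K_i\le\sum_i\log\mathbb EK_i .
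$$

Let $x_i$ belong to stage $r$. It is $r$-active and independent of the earlier stages. Condition on its value.

- If $x_i$ is not $r$-crowded, Lemma B.4 bounds the expectation of $K_i$ by $r^5+\beta$.
- If $x_i$ is $r$-crowded, it belongs to list (b) and its petal is big. List (a) already contains a node of that petal, so $K_i\le2r$.

Thus $\log\mathbb EK_i\le6\log r$, and summing gives $\mathbb E\log N(\mathbf x)\le\varepsilon n$.

Now let $x\notin T\cup W$. Then $x$ is $L$-active. It is not $L$-crowded: otherwise its petal, not being closed, would contain some $y\ne x$, and $\nu(y,x)\le2L$ would make $x$ thin. Moreover $B_L(x)=\{x\}$. Indeed, any other $v\in B_L(x)$ would lie in the fiber of $x$ and satisfy $\nu(v,x)\le|B_L(v)|\le L^5$. By Lemma B.4, $x$ is unresolved with probability at most $\beta$.

By Markov's inequality, some outcome has $\log N(\mathbf x)\le3\varepsilon n$ and leaves at most $|T\cup W|+3\beta n$ nodes unresolved. The rooted tuple $(\mathbf a,\mathbf x)$ has at most $N(\mathbf x)$ copies in $G$ and leaves no further nodes unresolved. Lemma A.3 applies, because

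$$
\varepsilon n+3|T\cup W|+9\beta n+10\sqrt{n(3\varepsilon n+1)}\le3|T\cup W|+n/8 .\qquad∎
$$

### B.5 Proof of Theorem 3.2 and Corollary 3.4

Let $c=2^{-305}\le1/(8(2L^5+1))$ and $t\ge(1-c)n$. We first show that $(G,\mathbf a)\cong(H,\mathbf b)$ for every $t$-regular pair and all roots of equal color.

If $n\le L$, then $t\ge n$ and we are done. Assume $n>L$. If $|T|\ge n/8$, apply Proposition 4.2. If $|W|\ge n/8$, apply Proposition 4.3. Otherwise $3|T\cup W|+n/8<7n/8\le t$, and Proposition 4.4 applies.

By Lemma A.1, this covers stable flat $(2,t)$-FWL colorings. They refine isomorphism types, so an isomorphism of the structures is an isomorphism of the graphs. The converse direction of the theorem holds because the test is isomorphism-invariant.

If flat $(k,t)$-FWL with $k\ge2$ does not distinguish two graphs, then by Lemma A.1 they contain pairs of equal stable flat $(2,t)$-FWL color. So they are isomorphic, which completes the proof of Theorem 3.2.

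Finally, a coherent configuration satisfying the $q$-vertex condition forms a $(q-2)$-regular pair with a second copy of itself. This gives Corollary 3.4. ∎

## C Detailed proofs for the lower bounds

**Lemma C.1.** *Let $\mathcal G_0,\mathcal G_1$ be finite nonempty families of graphs on a common node set. Let each graph carry a coloring $\psi$ of its $k$-tuples that refines their isomorphism types. Assume the following.*

1. *Any two members of one family are related by a $\psi$-preserving isomorphism, which can be chosen to map any given $k$-tuple to any given $k$-tuple of the same color.*
2. *For each set $X$ of at most $k+t$ nodes, some bijection $\mathcal G_0\to\mathcal G_1$ preserves the subgraph induced on $X$ and the restriction of $\psi$ to $X^k$.*

*Then flat $(k,t)$-FWL distinguishes no two members of $\mathcal G_0\cup\mathcal G_1$.*

*Proof.* Form messages using $\psi$ as the current coloring. By condition 1, the number of times a tuple of color $a$ receives a message $\tau$ is a constant $p_j(a,\tau)$ on $\mathcal G_j$. By condition 2, the two families have equally many pairs $(G,\mathbf v)$ of color $a$, and equally many triples $(G,\mathbf v,\mathbf w)$ with color $a$ and message $\tau$. Dividing gives $p_0=p_1$.

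By induction, the colors in every round are one and the same function of $\psi$ on all the graphs. The histogram of $\psi$ is constant on each family by condition 1, and has the same average on both by condition 2. ∎

*Proof of Theorem 3.1.* Let $m\ge4$. Take levels $V_0,\dots,V_{\ell+1}$, each a copy of $[m]$ with its own color. For $\pi=(\pi_0,\dots,\pi_\ell)\in S_m^{\ell+1}$, join $j\in V_i$ to $\pi_i(j)\in V_{i+1}$.

Attach to each of $V_0$ and $V_{\ell+1}$ a gadget with fresh colors. It has a node $(p,j)$ for all $p,j\in[m]$, colored by $p$ and adjacent to node $j$ of the level. It also has one node for each $\sigma\in A_m$, adjacent to all nodes $(p,\sigma(p))$. These last nodes share one color. Call the resulting graph $G_\pi$.

A permutation of an end level extends to its gadget exactly when it is even. These extensions are transitive on every color class of the gadget. An isomorphism $G_\pi\to G_{\pi'}$ therefore amounts to permutations $g_0,\dots,g_{\ell+1}$ with $g_{i+1}\pi_i=\pi_i'g_i$ and with $g_0,g_{\ell+1}$ even. It exists exactly when $\prod_i\operatorname{sgn}\pi_i=\prod_i\operatorname{sgn}\pi'_i$. In that case $g_0$ can be any even permutation, and each $g_i$ ranges over a coset of $A_m$.

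Split the graphs into two families by this sign, and let $\psi$ be the node color. Condition 1 of Lemma C.1 holds by the previous paragraph. If $t+1<(m-1)\ell$, then any set $X$ of at most $t+1$ nodes misses two nodes of some $V_i$ with $1\le i\le\ell$. Precomposing $\pi_i$ with their transposition exchanges the families and changes no edge within $X$. This gives condition 2.

The graphs have $m(\ell+2)+2m^2+m!$ nodes. For large $n$, take $m$ maximal with $m!\le\sqrt n$, so that $m=\Theta(\log n/\log\log n)$. Take $\ell$ as large as possible, and pad with fewer than $m$ isolated nodes of distinct new colors. Then

$$t_1(n)\ge(m-1)\ell-1=n-O(n/m).\qquad∎$$

*Proof of Proposition 3.3.* We use Fürer's version [7] of the construction in [6]. Let $\Gamma$ be the prism on $q=2\lfloor n/8\rfloor\ge6$ nodes. It is cubic and 3-connected. For each node $x$ of $\Gamma$, create a gadget of four nodes $(x,\alpha)$ of color $x$. Here $\alpha\in\mathbb F_2^{E(\Gamma)}$ ranges over the even-weight vectors supported on the edges at $x$.

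For $g\in\mathbb F_2^{E(\Gamma)}$, the graph $G_g$ joins $(x,\alpha)$ to $(y,\alpha')$ when $e=xy$ is an edge of $\Gamma$ and $\alpha_e+\alpha'_e=g_e$. Split these graphs into two families by the parity of the weight of $g$. Graphs from different families are non-isomorphic [6, 7]. Let $\psi$ record the isomorphism type of a pair and, if both nodes lie in one gadget, the vector $\alpha+\alpha'$.

Translating gadget $x$ by an even-weight vector $\gamma$ supported at $x$ is a $\psi$-preserving isomorphism $G_g\to G_{g+\gamma}$. Take two equally colored pairs over gadgets $x,y$ in graphs $G_g,G_{g'}$ of one family. After translating these gadgets, we may assume that the pairs coincide. Then $g+g'$ has even weight, and it vanishes on $xy$ if that is an edge.

Every other edge has an endpoint in the connected graph $\Gamma-\{x,y\}$. Hence $g+g'$ is a sum of even-weight vectors supported at nodes other than $x$ and $y$. The corresponding translations fix the pair, which gives condition 1 of Lemma C.1.

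If $t+2<q$, any set of at most $t+2$ nodes misses a gadget. Flipping $g$ on an edge at that gadget gives condition 2. Finally, pad with isolated nodes of distinct new colors. We obtain $t_2(n)\ge q-2\ge n/4-4$. ∎
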